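# Nonexpansive Nested Expectations and Stopped Decision Processes: Polynomial simulation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider recursions $V(x)=\Phi_x(Q(x,\cdot))$, $Q(x,a)=\int V(y)\,p(dy|x,a)$ on an arbitrary state space, where the law of motion is available only through a simulator. Each $\Phi_x$ has at most $K$ arguments, takes values in $[-1,1]$ and is 1-Lipschitz in the maximum norm. It need not be convex, smooth or monotone. Suppose that, from every state, the tree grown by drawing one successor for each argument has expected size at most $M$. We prove that $V(x)$ can be estimated within $\varepsilon$ from $(M/\varepsilon)^C$ simulated transitions, where the very large constant $C$ depends only on $K$. In particular, bounded scalar nested expectations with 1-Lipschitz links, and bounded two-person stopping games, have simulation complexity polynomial jointly in the horizon and $1/\varepsilon$. The proof combines a balance equation for occupation measures with a random thinning of stopping opportunities. An application is given to stopped decision processes with running costs under the constraint $\mathbb E\tau\le\alpha$.

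Key words: Nested expectation, stopping game, stopped Markov decision process, occupation measure, simulation complexity.

## 1 Introduction

Optimal stopping under a bound on the expected stopping time goes back to Nachman [11] and Kennedy [9]. Horiguchi [7] treated the controlled case by randomized stopping times and occupation measures. His mathematical program has variables for every state, so it cannot be used when the states are too numerous to list and the process can only be simulated. The value is then a deeply nested conditional expectation.

The sparse sampling method of Kearns, Mansour and Ng [8] evaluates such expressions at a cost independent of the number of states, but exponential in the depth $T$ (cf. [13]). Multilevel methods give a good dependence on the accuracy $\varepsilon$ for each fixed depth [14, 15] or fixed discount factor [1], but their bounds are not polynomial in the depth. For optimal stopping with rewards in $[0,1]$, Chen and Goldberg [3] obtained the bound $\exp(O(\varepsilon^{-2}))T^{O(1/\varepsilon)}$. Cetin, Chen and Goldberg [2] obtained related results for packing problems. These two works rely on duality or convexity, whereas the recursion of a stopping game [5] is already neither convex nor concave.

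In this paper we show that nonexpansiveness suffices for a bound polynomial in both $1/\varepsilon$ and the size of the recursion (Theorem 4.2). For a scalar recursion, the size is just the depth. The exponent given by the proof is enormous, and no claim of practical efficiency is made.

The proof trades an additive error against a perturbation of the recursion, measured by the occupation measure. Perturbing in both directions gives boxes that contain the true arguments. A balance equation shows that, on most of these boxes, $\Phi_x$ is almost a translation or reflection of a single argument. What remains is essentially a stopping game, and most of its stopping opportunities can be deleted at random. We borrow the use of coarse estimates as control variates from multilevel Monte Carlo [6, 1], and the subtraction of a potential from [12]. Stopping at randomly offered times is studied in [4].

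We now fix the notation and state the problem. Let $S$ be a Borel space. All functions and kernels are understood to be measurable. For each $x\in S$ we are given

- a set $A(x)\subset\{1,\dots,K\}$, possibly empty;
- a probability $p(\cdot|x,a)$ on $S$ for each $a\in A(x)$;
- a function $\Phi_x:\mathbb R^{A(x)}\to[-1,1]$ which is *nonexpansive*, that is, $|\Phi_x(q)-\Phi_x(q')|\le\max_a|q_a-q'_a|$.

If $A(x)$ is empty, $\Phi_x$ is a constant. Put $\bar p(\cdot|x)=\sum_a p(\cdot|x,a)$, and define the *occupation measure* $\nu_x=\sum_{t\ge1}\bar p^{\,t}(\cdot|x)$. We assume that, for a known $M\ge2$,

$$1+\nu_x(S)\le M\qquad(x\in S).\tag{1.1}$$

The left side is the expected size of the tree grown from $x$ by drawing one successor for each argument. For $K=1$ it is the expected length of the process. The recursion

$$V(x)=\Phi_x(Q(x,\cdot)),\qquad Q(x,a)=\int V(y)\,p(dy|x,a)\tag{1.2}$$

has a unique bounded solution, by the contraction argument of Lemma 2.1.

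A *simulator call* takes a state $x$ already seen and $a\in A(x)$. It returns an independent sample $y$ from $p(\cdot|x,a)$, together with $A(y)$ and $\Phi_y$. We study the nested evaluation problem:

**NEP**: Given $x$ and $\varepsilon$, find a number within $\varepsilon$ of $V(x)$, with probability at least $9/10$.

The cost is the number of simulator calls. Arithmetic is discussed in Remark 4.1.

In Section 2 we embed (1.2) in a monotone system and prove the balance equation. In Section 3 we shorten systems that consist mainly of stopping opportunities. In Section 4 the two are combined to solve **NEP**, and applications are given.

## 2 Preliminaries

For a compact interval $I$, let $|I|$ be its length and $[q]_I$ its point nearest to $q$. Let $I\ominus t$ be the interval, possibly empty, obtained by removing length $t$ from each end.

**Definition 2.1.** A *system* consists of nodes $z$, each with finitely many *ports*, and one root port that belongs to no node. A port $\omega$ carries a *drift* $b(\omega)$ and a probability $P(\omega,\cdot)$ on nodes. A node $z$ carries a nondecreasing nonexpansive function $\psi_z$ of the values at its ports. Both $b$ and $\psi$ are bounded. For a bounded function $G$ on ports, put

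$$\mathcal TG(\omega)=b(\omega)+\int\psi_z(G)\,P(\omega,dz).$$

We call $G$ a *solution*, *supersolution* or *subsolution* if $G=\mathcal TG$, $G\ge\mathcal TG$ or $G\le\mathcal TG$, respectively. A subsolution has *credit* $\kappa$, a nonnegative function on nodes, if $G\le\mathcal TG-P\kappa$.

A *step* from $\omega$ draws a node from $P(\omega,\cdot)$ and reveals its function and the drifts of its ports. A *play* alternates steps with choices of a port of the current node, made by any history-dependent rule. It ends at a node without ports. The system has *length at most $n$* if every play, from any port, contains at most $n$ nodes in expectation. To *kill* a node is to replace it by a node without ports and with value $0$.

**Lemma 2.1.** *A system of length at most $n$ has a unique solution, which lies above all subsolutions and below all supersolutions. If the drifts are changed by at most $\delta/n$, each supersolution $G$ yields a supersolution between $G$ and $G+2\delta$. The symmetric statement holds for subsolutions, with unchanged credit.*

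*Proof.* Let $N(\omega)$ be one plus the supremum of the expected number of nodes in a play from $\omega$. Then $1\le N\le n+1$ and $N\ge1+P(\max N)$. Here the maximum is over the ports of the next node, and is $0$ if there are none. Hence $\mathcal T$ is a monotone contraction for the norm $\sup|G|/N$, which proves the first assertion. For the others, use $G\pm\delta N/n$. ▮

We shall often use the following observation. If $G$ is a supersolution, $t$ is a constant and new functions satisfy $\psi'_z(G+t)\le\psi_z(G)+t$, then $G+t$ is a supersolution of the new system. Subsolutions are lowered in the same way. We call this a *shift by $t$*.

The *base system* has nodes $(x,\iota)$, where $\iota=\pm1$. Such a node has the ports $(x,a,\iota')$ with $a\in A(x)$ and $\iota'=\pm1$. The port $(x,a,\iota')$ has drift $0$ and leads to $(y,\iota')$, where $y\sim p(\cdot|x,a)$. The function of the node is $[\Psi_{x,\iota}]_{[-1,1]}$, where

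$$\Psi_{x,\iota}(g)=\inf_{q\in\mathbb R^{A(x)}}\Big\{\iota\Phi_x(q)+\max_{a,\iota'}\big(g(a,\iota')-\iota'q_a\big)^+\Big\}.\tag{2.1}$$

This variant of McShane's extension [10] is nondecreasing and nonexpansive. If the box $\prod_a[g(a,1),-g(a,-1)]$ is nonempty, the second term in (2.1) is the distance from $q$ to the box. Thus $\Psi_{x,\iota}(g)$ is the minimum of $\iota\Phi_x$ on that box. In particular, $Q(x,a,\iota):=\iota Q(x,a)$ solves the base system. Its length is at most $M$.

A *slack* is a bounded function $\sigma\ge0$ on $S$, and we put $\|\sigma\|=\sup_x\int\sigma\,d\nu_x$. Let $Q^\sigma$ be the solution of the base system after $\sigma(x)$ is subtracted from the functions of both nodes $(x,\pm1)$. By Lemma 2.1, $Q^\sigma\le Q$, and $Q^\sigma$ is nonincreasing in $\sigma$. Writing $-\omega$ for the port with the opposite sign, define

$$J^\sigma(\omega)=[Q^\sigma(\omega),-Q^\sigma(-\omega)],\qquad J^\sigma(x)=\prod_aJ^\sigma(x,a,1).$$

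These sets contain $Q(\omega)$ and $Q(x,\cdot)$, respectively. With $\operatorname{osc}=\max-\min$, put

$$k^\sigma(x)=\sum_a|J^\sigma(x,a,1)|-\operatorname{osc}_{J^\sigma(x)}\Phi_x\ \ge0.$$

**Lemma 2.2.** *We have $Q^\sigma\ge Q-\|\sigma\|$ and $\|k^\sigma\|\le2\|\sigma\|$.*

*Proof.* Let $e(x)$ be the maximum of $Q-Q^\sigma$ over the ports at $x$. Then $e\le\bar p(e+\sigma)$. Since $\bar p^{\,t}1\to0$, iteration gives the first assertion. Next,

$$|J^\sigma(x,a,1)|=\int\big(\operatorname{osc}_{J^\sigma(y)}\Phi_y+2\sigma(y)\big)\,p(dy|x,a).$$

Hence $w(x)=\sum_a|J^\sigma(x,a,1)|$ satisfies the balance equation $w=\bar p(w-k^\sigma+2\sigma)$. Iteration gives $0\le w(x)=\int(2\sigma-k^\sigma)\,d\nu_x$. ▮

For a 1-Lipschitz function $\varphi$ and $I=[q,q']$, define the *defects*

$$D^\pm(\varphi,I)=q'-q\mp\big(\varphi(q')-\varphi(q)\big).$$

They are nonnegative and additive in $I$, and their sum is $2|I|$. An empty interval has defect $0$. A *section* of a function of several variables is obtained by fixing all variables but one.

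**Lemma 2.3.** *Let $\Phi$ be nonexpansive, $J=\prod_aJ_a$ and $k=\sum_a|J_a|-\operatorname{osc}_J\Phi$. At most one side of $J$ is longer than $k$. Every section $\varphi$ in a direction $a$, through a point of $J$, satisfies $\min_\pm D^\pm(\varphi,J_a)\le4k$.*

*Proof.* Since $\operatorname{osc}_J\Phi\le\max_a|J_a|$, the sides other than a longest one have total length $w\le k$. The second assertion is trivial if $|J_a|\le k$. Otherwise $J_a$ is the longest side, and

$$\operatorname{osc}_{J_a}\varphi\ge\operatorname{osc}_J\Phi-2w\ge|J_a|-2k.$$

A minimum point and a maximum point of $\varphi$ can therefore be moved to the two ends of $J_a$ by a total distance of at most $2k$. The values at the ends thus differ by at least $|J_a|-4k$. ▮

Let $\varphi$ be 1-Lipschitz on $I$. Extend the nonincreasing function $c(q)=\varphi(q)-q$ as a constant to the right of $I$. The *$\beta$-smoothing* of $\varphi$ is

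$$\tilde\varphi(q)=q+\frac1\beta\int_0^\beta c(q+t)\,dt\qquad(q\in I).$$

**Lemma 2.4.** *Let $v=D^+(\varphi,I)$. Suppose that $v\le\beta$ or that $\varphi$ is nondecreasing.*

(i) *We have $\varphi-\beta\le\tilde\varphi\le\varphi$, and the slopes of $\tilde\varphi$ lie in $[1-\min(1,v/\beta),1]$.*

(ii) *For every interval $J$, $D^+(\tilde\varphi,I\cap(J\ominus\beta))\le D^+(\varphi,I\cap J)$.*

(iii) *If $q,w\in\mathbb R$ and $|\varphi(y)-w|\le\max(\beta,|y-[q]_I|)$ for all $y\in I$, then*
$$\tilde\varphi([q+2\beta]_I)\le w+2\beta,\qquad\tilde\varphi([q-2\beta]_I)\ge w-2\beta.$$

*Proof.* For $0\le t\le\beta$ we have $0\le c(q)-c(q+t)\le\min(v,\beta)$. Also $\tilde\varphi'(q)=1-(c(q)-c(q+\beta))/\beta$. This proves (i). Since $D^+$ is the decrease of $c$, (ii) follows by averaging.

The first inequality of (iii) follows from $\tilde\varphi\le\varphi$. For the second, put $g=[q]_I$ and $g'=[q-2\beta]_I\in[g-2\beta,g]$. Then $\tilde\varphi(g')$ is an average of the numbers $\varphi(y)-(y-g')$ with $y\in I\cap[g',g'+\beta]$. For these $y$ we have $\max(\beta,|y-g|)+y-g'\le2\beta$. ▮

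Finally, we adopt a convention about sampling. New systems will be formed by attaching random labels to each node when it is drawn. Functions on the old system are regarded as functions on the new one.

Many labels are *estimates*, that is, random numbers that should fall in a prescribed interval. In defining a system, we replace each estimate by the nearest point of its interval, so that it is always correct. An actual algorithm cannot make this correction. However, the actual and the corrected runs agree until a correction is first needed, and we bound the probability of that event in Theorem 4.1. By Hoeffding's inequality, the mean of a variable bounded by $\eta\ge\delta$ can be estimated within $\delta$, with failure probability $e^{-\zeta}$, from $O(\zeta\eta^2/\delta^2)$ samples ($\zeta\ge1$).

## 3 Random thinning of stopping opportunities

A function of the form $q\mapsto[q]_I+c_0$ is called *plain*. A node is *plain* if it has one port and a plain function, and *special* otherwise. A plain node is one period of a stopping game. In this section we show that most plain nodes can be skipped.

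Throughout the section, the system has length at most $n$, and every play contains at most $n^{3/4}$ special nodes in expectation. We assume $|\psi|\le\eta$ and fix $\delta$ with $\Lambda:=\eta/\delta\ge10$.

Let $m=\lceil n^{1/4}\rceil$, and label the nodes by a counter that increases by one modulo $m$ at each step. Special nodes and nodes with counter $0$ are *boundary* nodes. The others are *interior*. A play contains $O(n^{3/4})$ boundary nodes in expectation.

At an interior node, let $[r^-,r^+]$ be the range of $\psi$, and let $c$ be $c_0+b$ truncated to $[-3\eta,3\eta]$. Then

$$\psi(b+q)=[c+q]_{[r^-,r^+]}\qquad(|q|\le2\eta).\tag{3.1}$$

Let $Z_0=z,Z_1,\dots$ be a play from a node $z$, and let $\rho\ge0$ be its first time at a boundary node. Put

$$u(z)=\mathbb E_z\sum_{t<\rho}c(Z_t).$$

Thus $u=0$ on the boundary, and $u=c+Pu$ in the interior, where $P$ refers to the unique port. Using an estimate of $u$ within $\delta$, label each interior node by $L,U\in\delta\mathbb Z$ such that

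$$r^--3\delta\le u+L\le r^-,\qquad r^+\le u+U\le r^++3\delta.\tag{3.2}$$

On the boundary take $U=-L\in\delta\mathbb Z\cap[\eta+3\delta,2\eta]$. At every node, $|u+L|$ and $|u+U|$ are at most $2\eta$.

For $\ell\in\delta\mathbb Z$, let $\Gamma_\ell$ consist of the boundary nodes and the nodes with $U\le\ell$ or $L>\ell$. Let $\tau_\ell\ge0$ be its first hitting time, and put

$$h_\ell(z)=\mathbb E_z\max\big(\ell,U(Z_{\tau_\ell})\big),\qquad U^*=\min_\ell h_\ell.$$

When $Z_t$ is interior, let $t'$ be the first time after $t$ at which the play is in $\Gamma_{U(Z_t)}$. For interior $z$, define

$$p^+(z)=\mathbb E_z\big(U(Z_{0'})-U(z)\big)^+.$$

Define $L^*$ and $p^-$ symmetrically, by reversing all signs.

**Lemma 3.1.**

(i) *If $Y$ is bounded, $Y\le U$ everywhere and $Y\le\max(L,PY)$ in the interior, then $Y\le U^*$. Symmetrically, $Y\ge L$ everywhere and $Y\ge\min(U,PY)$ in the interior imply $Y\ge L^*$.*

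(ii) *We have $L\le L^*\le U^*\le U$, with $L^*=L$ and $U^*=U$ on the boundary.*

(iii) *In the interior, $PU^*-U^*\le p^+$.*

*Proof.* In (i), $\max(\ell,Y(Z_t))$ is a submartingale up to $\tau_\ell$, because $L\le\ell$ before that time. Hence $Y\le h_\ell$ for every $\ell$.

We have $h_\ell\ge\ell$. Moreover $h_\ell(z)=\ell$ for $\ell\ge U(z)$, and $h_\ell(z)=U(z)$ for $\ell<L(z)$. So the minimum defining $U^*(z)$ is attained at some $\ell\in[L(z),U(z)]$, and $L\le U^*\le U$. The boundary values are clear. To see that $L^*\le U^*$, apply (i) to the function with $Y=0$ on the boundary and $Y=[PY]_{[L,U]}$ in the interior. This proves (ii).

For the minimizing $\ell$ we have $PU^*-U^*\le Ph_\ell-h_\ell$ at $z$. The right side is $0$ if $\ell<U(z)$, and $p^+(z)$ if $\ell=U(z)$. ▮

We now *mark* each node with a probability $f$, using an independent coin $\xi\in\{0,1\}$. On the boundary $f=1$. In the interior $f=\min(1,\hat p/\delta)$, where $\hat p$ is an estimate satisfying

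$$p^++p^-\le\hat p\le p^++p^-+\delta/m.$$

A subscript $t$ will denote evaluation at $Z_t$.

**Lemma 3.2.** *Let $L\le Y\le U$, where $Y$ does not depend on $f$ or $\xi$. Put $d=PY-Y$ in the interior and $d=0$ on the boundary. For every play from a node, and every stopping time $\tau$ not later than its end,*

$$\mathbb E\sum_{t<\tau}\xi_t\le H\Big(1+\frac1\delta\,\mathbb E\sum_{t<\tau}|d_t|\Big),$$

*where $H=C_0\Lambda^3n^{3/4}$ and $C_0\ge1$ is an absolute constant.*

*Proof.* A *block* is a maximal run of interior nodes together with the next boundary node. Let $\bar\tau$ be the first boundary time at or after $\tau$, and put $\Delta=\mathbb E\sum_{t<\bar\tau}|d_t|$. Since $|Y+u|\le2\eta$, we have $|d|\le7\eta$. Therefore

$$\Delta\le\mathbb E\sum_{t<\tau}|d_t|+7m\eta.\tag{3.3}$$

By the Markov property, $\mathbb E\sum p_t^+=\mathbb E\sum(U_{t'}-U_t)^+$, where both sums run over the interior times $t<\tau$. Call a node *far* if $|u|>5\eta$. We split the last sum into two parts.

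First consider the terms for which $Z_t$ or $Z_{t'}$ is far. At a far node $z$,

$$\mathbb E_z\sum_{t<\rho}|d_t|\ge|\mathbb E_zY_\rho-Y(z)|\ge|u(z)|-4\eta\ge|u(z)|/5.$$

Hence the expected sum of $|u_t|$ over the far times $t<\bar\tau$ is at most $5m\Delta$. Each term under consideration is at most $3\max(|u_t|,|u_{t'}|)$, and a given time equals $t'$ for at most $m$ values of $t$. These terms therefore contribute $O(m^2\Delta)$.

Each remaining term is at most $14\eta$, and its level $\ell=U_t$ is one of the $O(\Lambda)$ multiples of $\delta$ in $[-7\eta,7\eta]$. Fix a block and a level $\ell$. Let $t_1<\dots<t_j$ be the times in the block that give a positive term at this level. For $i<j$, the node at time $t_{i+1}$ belongs to $\Gamma_\ell$, while $U_{t_i'}>\ell$. Thus $t_i'<t_{i+1}$ and $L_{t_i'}\ge\ell+\delta$. It follows that $Y$ makes at least $j-1$ upcrossings of $[\ell,\ell+\delta]$ in the block.

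Apply Doob's upcrossing argument, summing the increments of $Y$ from each visit to $(-\infty,\ell]$ until the next visit to $[\ell+\delta,\infty)$ or the end of the block. This sum is at least $\delta(j-1)-9\eta$. Its conditional expectation at the start of the block is at most that of the sum of $|d|$ over the block. Summing over the levels and the blocks that start before $\tau$, the remaining terms contribute

$$O\big(\eta\Lambda(\Lambda n^{3/4}+\Delta/\delta)\big).$$

The same bounds hold for $p^-$. Since $\{t\le\tau\}$ is determined before the $t$-th coin is tossed,

$$\mathbb E\sum_{t<\tau}\xi_t\le2+\mathbb E\sum_{t<\tau}f_t=O\big(\Lambda^3n^{3/4}+(\Lambda^2+m^2)\Delta/\delta\big).$$

The lemma now follows from (3.3). ▮

The *thinned system* has the marked nodes as its nodes. From a port $\omega$, run the old system to the next marked node $Z^*$, which takes at most $m$ steps. Then kill $Z^*$ with probability $\theta=1/(2\Lambda H)$.

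Let $\bar c(\omega)$ be the expected sum of $c$ over the skipped nodes. The new drift is an estimate of $b+\bar c$ within $\theta\delta$. Boundary nodes keep their functions. An interior marked node receives the plain function $\psi'=[\psi]_{[\hat r^-,\hat r^+]}$, where $\hat r^\pm$ are estimates with

$$u+L^*-\delta\le\hat r^-\le u+L^*,\qquad u+U^*\le\hat r^+\le u+U^*+\delta.$$

**Theorem 3.1.** *The thinned system has length at most $2C_0\Lambda^4n^{3/4}$, and its functions are bounded by $2\eta$. If each estimate has failure probability $e^{-\zeta}$, one step needs $(n\Lambda\zeta)^{O(1)}$ old steps and estimates.*

*Every old supersolution $G$ yields a new one between $G$ and $G+11\delta$. Every old subsolution $G$ yields a new one between $G-11\delta$ and $G$. A credit $\kappa$ is preserved if it vanishes at plain nodes and $|\psi-\kappa|\le\eta$.*

*Proof.* The length is at most $1/\theta$, and $|\psi'|\le\eta+3\delta$.

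The labels are computed in four layers: $(L,U)$, the marks, $\hat r^\pm$, and the drifts. Each label needs $O(\Lambda)$ means of variables bounded by $O(m\eta)$, to an accuracy of order $\min(\delta/m,\theta\delta)$ at the finest. Each such variable is sampled in at most $m$ steps, using only earlier layers. This proves the cost bound.

The construction is symmetric under a change of sign and does not use the functions at special nodes. A credit can therefore be absorbed into those functions, and it suffices to treat a supersolution $G$.

Put $F_0=\psi(G)$ and $Y_0=F_0+3\delta-u$. Then $Y_0\ge L$ everywhere. In the interior, (3.1) gives $F_0\ge[c+PF_0]_{[r^-,r^+]}$, so $Y_0\ge\min(U,PY_0)$ by (3.2). Lemma 3.1 gives $Y_0\ge L^*$. Define

$$Y=\min(Y_0,U^*),\qquad F=Y+u,$$

and let $d$ be as in Lemma 3.2. We have $L^*\le Y\le U^*$, with $Y=Y_0$ on the boundary.

At an interior node with $Y<U^*$ we have $Y=Y_0\ge PY_0\ge PY$. Thus $d>0$ only where $Y=U^*$, and then $d\le p^+$ by Lemma 3.1(iii). Consequently

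$$(1-f)\,d^+\le\delta f\,1_{\{d>0\}},\qquad\text{and}\qquad d^+\le\delta\ \text{ at unmarked nodes}.\tag{3.4}$$

Let $W$ be the set of marked nodes with $d>0$. Let $\tau_W$ be the first time at which a play is in $W$ or ends. Conditioning before each coin toss and using (3.4),

$$\mathbb E\sum_{t<\tau_W}d_t^+\le\delta+\mathbb E\sum_{1\le t\le\tau_W}(1-f_t)d_t^+\le\delta+\delta\,\mathbb E\sum_{1\le t\le\tau_W}\xi_t1_{\{d_t>0\}}\le2\delta.$$

Put $\vartheta=\delta/H=2\eta\theta$, and define

$$e(z)=\sup\mathbb E_z\sum_{t<\tau}(\vartheta\xi_t+d_t),$$

where the supremum is over all rules of play and all stopping times $\tau\le\tau_W$. Since $|d|+d=2d^+$, Lemma 3.2 gives $0\le e\le5\delta$. The optimality equation gives

$$e(z)\ge\vartheta\xi(z)+d(z)+Pe(\omega)\quad\text{for every port }\omega\text{ of a node }z\notin W.\tag{3.5}$$

Now let

$$G'=\max\big(G,\ b+P(F+e)+\vartheta+\delta\big).$$

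Since $b+PF\le G+3\delta$, we have $G\le G'\le G+10\delta$. We claim that at every marked node

$$\psi'(G')\le F+e+\delta.\tag{3.6}$$

At a boundary node $z$, (3.5) gives $G'\le G+4\delta+e(z)$ on its ports, and $F=F_0+3\delta$, so (3.6) holds. At an interior node with $Y=U^*$, we have $\psi'\le\hat r^+\le F+\delta$. Any other interior node is outside $W$ and satisfies $\hat r^-\le F$ and $r^-\le F_0\le F$. There, (3.1) and (3.5) give

$$\psi'(G')\le\max\big(F,\ c+P(F+e)+\vartheta+\delta\big)\le F+e+\delta,$$

because $c+PF=F+d$. This proves (3.6).

At unmarked nodes, (3.5) says that $F+e\ge c+P(F+e)$. Iterating up to $Z^*$ and using (3.6), we obtain

$$G'\ge b+\bar c+\mathbb E\,\psi'_{Z^*}(G')+\vartheta\ge b+\bar c+(1-\theta)\,\mathbb E\,\psi'_{Z^*}(G').$$

Adding $\delta$ to $G'$ raises the right side by at most $(1-\theta)\delta$, which leaves room for the error $\theta\delta$ in the drift. So $G'+\delta$ is the required supersolution. ▮

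## 4 Lower estimators and the polynomial bound

In this section we solve **NEP** by a recursion on two kinds of error.

**Definition 4.1.** A *lower estimator of type $(\gamma,\mu)$* is an algorithm for which there is a slack $\sigma$, with $\|\sigma\|\le\mu$, having the following property. At every port $\omega$ of the base system, the output lies in $[Q^\sigma(\omega)-\gamma,\ Q(\omega)]$ with probability at least $9/10$.

The slack does not depend on $\omega$, and the algorithm need not know it. The median of $O(\zeta)$ runs fails with probability at most $e^{-\zeta}$.

Put $s_i=s_0^{(8/7)^i}$, where the absolute constant $s_0$ is so large that

$$s_0\ge4C_0^2,\qquad s_0^{1/7}\ge2,\qquad\sum_{i\ge1}1/s_i\le1/400.$$

Fix $\gamma,\mu>0$ and an integer $R\ge1$ with $s_R\ge\max(M,1/\gamma)$. Put $\delta_i=\gamma/s_i$ and $\beta_i=10\delta_i$. Suppose that for $1\le i\le R$ we have

- a *coarse* estimator of type $(s_i^2\gamma,\ \mu/s_i)$, with slack $\sigma_i'$;
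- a *fine* estimator of type $(\gamma/s_i,\ s_i^2\mu)$, with slack $\sigma_i$.

For both, the product of the two parameters is $s_i\gamma\mu$. Write $J_i=J^{\sigma_i}$ and $k_i=k^{\sigma_i}$. We shall construct an estimator of type $(\gamma,\mu)$ with slack

$$\sigma=\sum_{i=1}^R\big(\sigma_i'+10s_i^{-3}k_i\big).\tag{4.1}$$

By Lemma 2.2, $\|\sigma\|\le21\mu\sum_i1/s_i\le\mu$.

The construction passes through systems $\mathcal N_R,\dots,\mathcal N_0$. Their ports are labelled copies of base ports, so $Q$, $Q^\sigma$ and $J_j$ are defined on them. Their nodes are of three kinds, and for each kind we define numbers $\kappa_j$, $1\le j\le i$, in $\mathcal N_i$.

- A *raw* node is a copy of $(x,\iota)$ with all its ports. Its function is $\chi\circ\Psi_{x,\iota}$, where $\chi$ is plain. We put $\kappa_j=\min(10k_j(x),\beta_j)$.
- A *scalar* node has one port $\omega$ and the function $\varphi([q]_I)$, where $\varphi$ is nondecreasing and 1-Lipschitz on $I$. We put $\kappa_j=D^+\big(\varphi,\ I\cap(J_j(\omega)\ominus3\beta_i)\big)$.
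- A *terminal* node has no ports. We put $\kappa_j=0$.

Plain nodes are scalar nodes with $\kappa_j=0$. Let $e_i=100\sum_{j=i+1}^R\delta_j$.

**Condition $(\mathrm C_i)$.** The system $\mathcal N_i$ has only these three kinds of nodes, has length at most $s_i^{100}$, and satisfies $|\psi|\le s_i^3\gamma$. It has a supersolution $\overline G$, and a subsolution $\underline G$ with credit $\sum_{j=1}^is_j^{-3}\kappa_j$, such that

$$Q\le\overline G\le Q+e_i,\qquad Q^\sigma-e_i\le\underline G\le Q^\sigma.$$

Let $\mathcal N_R$ be the base system, with a copy of the input port as its root. It satisfies $(\mathrm C_R)$, with $\overline G=Q$ and $\underline G=Q^\sigma$.

**Lemma 4.1.** *Let $1\le i\le R$. From a system $\mathcal N_i$ satisfying $(\mathrm C_i)$ one can construct a system $\mathcal N_{i-1}$ satisfying $(\mathrm C_{i-1})$. If each estimate has failure probability $e^{-\zeta}$, one step of $\mathcal N_{i-1}$ needs at most $(Ks_i\zeta)^{O(1)}$ steps of $\mathcal N_i$, estimates, and runs of the two $i$-th estimators.*

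*Proof.* Write $s,\delta,\beta$ for $s_i,\delta_i,\beta_i$, and put $\eta=s^2\gamma$ and $n=s^{100}$. We apply seven operations. They can only raise $\overline G$ and lower $\underline G$, so the inequalities $\overline G\ge Q$ and $\underline G\le Q^\sigma\le Q$ hold throughout.

At each port $\omega$, use the fine estimator for $\omega$ and $-\omega$. This gives an interval $\hat J(\omega)$ that contains $Q(\omega)$ and lies in the $\delta$-neighbourhood of $J_i(\omega)$.

*Operation 1: convert raw nodes.* At a raw node, write $\Phi=\iota\Phi_x$ and $\Psi=\Psi_{x,\iota}$. Let $q^0$ be the centre of the box $\prod_a\hat J(x,a,1)$. The node *passes* in either of two cases:

(a) all sides of the box have length at most $\beta$;

(b) exactly one side $I$ is longer than $\beta$, and the section $\varphi$ of $\Phi$ through $q^0$ along that side satisfies $\min_\pm D^\pm(\varphi,I)\le\beta$.

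If $k_i(x)\le\delta$, the node passes. Indeed, by Lemma 2.3 all sides but one have length at most $3\delta$. A section through a point of $J_i(x)$ has a defect of at most $4\delta$ on the corresponding side of $J_i(x)$. Passing to $I$ adds at most $4\delta$, and moving the fixed coordinates by at most $\delta$ to those of $q^0$ adds at most $2\delta$. Thus a node that does not pass has $\kappa_i=\beta$. We leave such a node unchanged.

In case (a), replace the node by a terminal node with value $\chi(\Phi(q^0))$. This needs a shift by at most $\beta$, since $\Psi(\underline G)\le\Phi(Q(x,\cdot))\le\Psi(\overline G)$.

In case (b), we may assume $D^+(\varphi,I)\le\beta$, by reversing the coordinate and using the opposite port if necessary. Keep only the port $\omega$ of this coordinate, and use the function $\chi(\tilde\varphi([q]_I))$, where $\tilde\varphi$ is the $\beta$-smoothing. This is a scalar node. The effect of $\chi$ is only to shrink $I$, possibly to a point, and to add a constant.

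To check the shift in case (b), let $\varphi^*$ be the parallel section through $Q(x,\cdot)$. Then

$$|\varphi(y)-\varphi^*(g)|\le\max(\beta,|y-g|)\qquad(y,g\in\mathbb R).\tag{4.2}$$

Since $Q(\omega)\in I$, the number $[\overline G(\omega)]_I$ lies between $Q(\omega)$ and $\overline G(\omega)$. Its negative is at most $Q(-\omega)\le\overline G(-\omega)$. Monotonicity of $\Psi$ therefore gives $\varphi^*([\overline G(\omega)]_I)\le\Psi(\overline G)$. Likewise $\varphi^*([\underline G(\omega)]_I)\ge\Psi(\underline G)$. By (4.2) and Lemma 2.4(iii), a shift by $2\beta$ suffices.

We must also check that no $\kappa_j$ increases. Write $J=J_j(\omega)$. We claim that

$$D^+\big(\varphi,\ I\cap(J\ominus2\beta)\big)\le\min(4k_j(x),\beta).\tag{4.3}$$

The bound $\beta$ is clear, and we may assume that the interval is nonempty. By Lemma 2.3 for $\varphi^*$, and by (4.2) at the two ends, one of $D^\pm(\varphi,J\ominus\beta)$ is at most $4k_j(x)$. If it is $D^+$, (4.3) follows. Otherwise consider $I'=I\cap(J\ominus\beta)$, which has length at least $\beta$ because $|I|>\beta$. Then

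$$2\beta\le D^+(\varphi,I')+D^-(\varphi,I')\le\beta+4k_j(x),$$

so $\beta\le4k_j(x)$ and (4.3) follows again. By Lemma 2.4(ii) and $\beta\le\beta_j$, the new $\kappa_j$ is at most the old one.

*Operation 2: restrict scalar nodes.* Project the argument of every scalar node onto $\hat J(\omega)\ominus4\beta$, or onto the midpoint of $\hat J(\omega)$ if that interval is empty. The lower end is at most $Q+4\beta$ and the upper end is at least $Q-4\beta$, so a shift by $4\beta$ suffices. The new interval $I$ is a point or is contained in $J_i(\omega)\ominus3\beta$. Hence $D^+(\varphi,I)\le\kappa_i$.

*Operation 3: restrict the ranges.* The coarse estimator gives $\hat Q$ at each port. Since $\sigma\ge\sigma_i'$, we have $\underline G-\eta\le\hat Q\le\overline G$. At scalar nodes, project the argument onto $[\hat Q,\hat Q+\eta]$. At raw nodes, project the output onto $[\psi(\hat Q),\psi(\hat Q)+\eta]$. Neither change increases $\psi(\overline G)$ or decreases $\psi(\underline G)$. Now every function has oscillation at most $\eta$, and $|I|\le\eta$ at scalar nodes.

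*Operation 4: smooth.* At scalar nodes, put $\pi=\min(1,D^+(\varphi,I)/\beta)$ and replace $\varphi$ by its $\beta$-smoothing. By Lemma 2.4, the slopes now lie in $[1-\pi,1]$, and a shift by $2\beta$ suffices. Put $\pi=1$ at raw nodes and $\pi=0$ at terminal nodes.

In all cases $\pi\beta$ is at most the previous value of $\kappa_i$. Since $4\beta_i\le3\beta_{i-1}$, Lemma 2.4(ii) shows that $\underline G$ now has credit

$$s^{-3}\beta\pi+\kappa',\tag{4.4}$$

where $\kappa'$ is the credit required in $(\mathrm C_{i-1})$.

*Operation 5: subtract a potential.* Put $o(z)=\inf\psi_z$. Replace $\psi_z$ by $\psi_z-o(z)$, and add to each drift an estimate of $Po$ within $\delta/n$. Since $|o|\le2s^3\gamma$, this estimate needs polynomially many successors, to which only Operations 1–4 are applied. With the exact $Po$ the operator $\mathcal T$ would be unchanged, so by Lemma 2.1 the functions $\overline G$ and $\underline G$ move by at most $2\delta$. Now $0\le\psi\le\eta$.

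*Operation 6: randomize.* Kill each node with probability $s^{-3}\beta\pi/\eta$. This preserves the supersolution. For the subsolution, the expected loss at a node is at most $s^{-3}\beta\pi$, which is paid by the first term of (4.4).

At a surviving scalar node, let $\varphi_0(q)=q-\min I$. Replace $\varphi$ by

$$\begin{cases}\varphi_0+(\varphi-\varphi_0)/\pi&\text{with probability }\pi,\\ \varphi_0&\text{with probability }1-\pi.\end{cases}$$

Both functions have slopes in $[0,1]$ and values in $[0,\eta]$. The replacement preserves the mean of $\varphi$, and hence the mean of $\kappa'$. So $\overline G$ remains a supersolution, and $\underline G$ remains a subsolution with credit $\kappa'$.

A node is now special and nonterminal with probability at most $\pi$. At most one node is killed in a play, so the expected sum of $\pi$ along a play is at most $s^3\eta/\beta=s^6/10$. Thus a play contains at most $1+s^6/10\le n^{3/4}$ special nodes in expectation.

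*Operation 7: thin.* We have $0\le\kappa'\le\eta$, and $\kappa'=0$ at plain nodes. Theorem 3.1 therefore applies, with $\Lambda=s^3$. The resulting system $\mathcal N_{i-1}$ has length at most $2C_0s^{87}\le s_{i-1}^{100}$, and its functions are bounded by $2\eta\le s_{i-1}^3\gamma$.

Altogether $\overline G$ and $\underline G$ have moved by at most $8\beta+13\delta\le100\delta$, which proves $(\mathrm C_{i-1})$. Each of the seven operations multiplies the cost of a step by at most $(Ks\zeta)^{O(1)}$. ▮

**Theorem 4.1.** *There is a constant $C_1$, depending only on $K$, with the following property. For all $\gamma,\mu>0$ there is a lower estimator of type $(\gamma,\mu)$ that makes at most $(M\lambda)^{C_1}$ simulator calls, where $\lambda=4M/(\gamma\mu)$.*

*Proof.* If $\gamma\ge2$ or $\mu\ge2M$, output $-1$ without any call. This is correct with $\sigma\equiv0$ or $\sigma\equiv2$, respectively, and it covers all cases with $\lambda\le1$.

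In the remaining cases $\lambda>\max(1,1/\gamma)$, and we use induction on $\lceil\log_2\lambda\rceil$. The two $i$-th estimators have parameter $\lambda/s_i$, so they exist. Let $R\ge1$ be the least integer with $s_R\ge M\lambda$. Then $s_R\le s_1(M\lambda)^2$.

Applying Lemma 4.1 repeatedly gives $\mathcal N_0$. By $(\mathrm C_0)$ and Lemma 2.1, its solution $G$ satisfies

$$Q^\sigma-\gamma/4\le G\le Q+\gamma/4.$$

In $\mathcal N_0$, the length, the number of ports of a node and $\sup|\psi|/\gamma$ are bounded by constants. Truncation at a sufficiently large constant depth therefore changes $G$ by at most $\gamma/8$. Ordinary nested sampling evaluates the truncated recursion at the root within $\gamma/8$, with probability $0.99$, in a number $N_0$ of steps that depends only on $K$. Subtracting $\gamma/2$ gives an output in $[Q^\sigma-\gamma,Q]$.

It remains to count calls and failures. In the construction of $\mathcal N_{i-1}$ take $\zeta=s_i^B$, with $B\ge1$ to be chosen. Preparing the drift of the root is counted as one more step. Since $\prod_{j=1}^is_j\le s_i^8$, there is a constant $C_2=C_2(K)$, independent of $B$, such that the whole computation uses at most

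$$N_0s_i^{D},\qquad D=C_2B,$$

steps of $\mathcal N_i$, estimates of round $i$, and runs of the $i$-th estimators. Choose $B$ so large that

$$N_0\sum_{i\ge1}s_i^{C_2B}\exp(-s_i^B)\le0.01.$$

With probability at least $0.99$, no estimate then needs the correction described at the end of Section 2. So the actual algorithm succeeds with probability at least $0.98$.

Finally, choose $D'\ge2D$ with $N_0\sum_{i\ge1}s_i^{D-D'}\le1/2$, and put $E=2N_0(s_1M^2)^D$. If the estimators already constructed make at most $E(\lambda/s_i)^{D'}$ calls, the new one makes at most

$$N_0s_R^D+\sum_{i=1}^RN_0s_i^D\,E\,(\lambda/s_i)^{D'}\le E\lambda^{D'}$$

calls. This completes the induction. Since $M\ge2$, the bound has the stated form. ▮

**Theorem 4.2.** *For every $K$ there is a constant $C$ such that the following holds. Suppose that each $\Phi_x$ is nonexpansive, has at most $K$ arguments and takes values in $[-1,1]$, and that (1.1) holds. Then, for $0<\varepsilon\le1/2$, **NEP** can be solved with at most $(M/\varepsilon)^C$ simulator calls.*

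*Proof.* By Lemma 2.2, a lower estimator of type $(\varepsilon/2,\varepsilon/2)$ estimates $Q(x,a)$ within $\varepsilon$. Use Theorem 4.1 and medians to do this for all $a\in A(x)$, and apply $\Phi_x$. ▮

**Remark 4.1.** For fixed $K$, polynomially many evaluations of the $\Phi_x$ and real arithmetic operations, including square roots, also suffice. First replace $\Phi_x(q)$ by $\min(1,\min_y\{\Phi_x(y)+\|q-y\|_\infty\})$, where $y$ runs over a grid of mesh $\varepsilon/M$ in $[-1,1]^{A(x)}$. This changes $V$ by $O(\varepsilon)$, makes (2.1) a finite minimum, and makes the sections piecewise linear. Each smoothing multiplies the number of pieces by a constant and raises their degree by one, and a node is smoothed at most $R+1$ times. The only functions that must be inverted are the piecewise quadratic ones of Operation 1. The number of nodes handled obeys the same recursion as the number of calls.

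**Corollary 4.1.** *Let $X_1,\dots,X_T$ be a process whose next value can be simulated given its history $H_t=(X_1,\dots,X_t)$. Let*

$$V_T=g(H_T),\qquad V_t=\varphi_t\big(H_t,\ \mathbb E[V_{t+1}\mid H_t]\big),$$

*where $g$ and the $\varphi_t$ take values in $[-1,1]$, and each $\varphi_t$ is 1-Lipschitz in its last argument. For $0<\varepsilon\le1/2$, $\mathbb EV_1$ can be estimated within $\varepsilon$, with probability $9/10$, from $(T/\varepsilon)^C$ calls, where $C$ is an absolute constant.*

*Proof.* Take histories as states, with $K=1$ and $M=T+1$. ▮

The choice $\varphi_t(H_t,q)=[q]_{[r_t^-,r_t^+]}$, with adapted rewards $-1\le r_t^-\le r_t^+\le1$, gives the value of Dynkin's stopping game. More general games are covered as well.

**Corollary 4.2.** *Consider a two-person zero-sum game of perfect information with payoff in $[-1,1]$, in which each move of a player is followed by an arbitrary simulated chance move. Suppose that the possible sequences of the players' moves form a fixed tree with at most $M$ vertices. For $0<\varepsilon\le1/2$, the value can be estimated within $\varepsilon$ with probability $9/10$, and either player can play an $\varepsilon$-optimal strategy, using $(M/\varepsilon)^C$ calls, where $C$ is an absolute constant.*

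*Proof.* Write each maximum or minimum as a succession of binary ones. This gives (1.2) with $K=2$ and size $O(M)$. At each of his moves, a player estimates the value of every action within $\varepsilon/(4M)$, with failure probability $\varepsilon/(4M^2)$, and takes the best estimate. Each move loses at most $\varepsilon/M$ in conditional expectation, and there are at most $M$ moves. ▮

We return to the constrained problem of [7], with $K$ actions and a given initial state:

$$v(\alpha)=\sup\Big\{\mathbb E\Big[\sum_{t=1}^{\tau-1}c(X_t,a_t)+r(X_\tau)\Big]\ :\ \mathbb E\tau\le\alpha\Big\}.$$

The supremum is over randomized policies and randomized stopping times.

**Corollary 4.3.** *Let $-1\le c\le0$, $0\le r\le1$, $\alpha\ge2$ and $0<\varepsilon\le1/2$. Suppose that policies may change the action at most $j$ times. Then $v(\alpha)$ can be estimated within $\varepsilon$, with probability $9/10$, from $(K\alpha/\varepsilon)^{C(j+1)}$ calls, whatever the number of states. Here $C$ is an absolute constant. For $K=1$ one may take $j=0$ without restriction.*

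*Proof.* Pairs of policies and stopping times can be mixed, so $v$ is concave on $[1,\infty)$. It is also nondecreasing, with values in $[0,1]$. Hence

$$v(\alpha)=\min_{0\le\lambda\le1}\{w(\lambda)+\lambda(\alpha-1)\},$$

where $w(\lambda)$ is the unconstrained value for the running reward $c-\lambda$. Since $w$ is nonincreasing, rounding $\lambda$ up to a positive multiple of $\varepsilon/\alpha$ costs at most $\varepsilon$.

For such $\lambda$, only pairs with $\lambda\,\mathbb E(\tau-1)\le1$ need be considered, because $w\ge0$. Forcing a stop after $T=\lceil\alpha/\varepsilon^2\rceil$ transitions then loses at most $\varepsilon$, by Markov's inequality. Written with binary maxima, the truncated optimality equation has the form (1.2), with size $O(T(KT)^{j+1})$. Apply Theorem 4.2, with medians, to the $O(\alpha/\varepsilon)$ values of $\lambda$, and rescale $\varepsilon$. ▮

We close with two examples, which show that the hypotheses of Theorem 4.2 cannot simply be relaxed. In both, $\varepsilon=1/3$.

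First, the size $M$ cannot be replaced by the depth (cf. [8]). Take a deterministic complete binary tree with $M$ vertices, and let $\Phi_x$ be the maximum, truncated to $[-1,1]$. Either all leaves have value $0$, or one randomly chosen leaf has value $1$. Distinguishing the two cases needs $\Omega(M)$ calls, although the depth is only about $\log_2M$.

Second, the Lipschitz constant $1$ cannot be replaced by a fixed $\lambda>1$. Take a chain of $T$ states with $\Phi_x(q)=[\lambda q]_{[-1,1]}$, followed by a random terminal value in $\{-1,1\}$ whose mean is $\lambda^{-T}$ or $-\lambda^{-T}$. The value at the first state is $1$ or $-1$ accordingly. Determining the sign needs $\Omega(\lambda^{2T})$ samples of the terminal value.
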